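# A Sharp Threshold for Stable Identification of Random Overlapping Cliques of Subpolynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many randomly placed cliques can be identified from noisy pairwise interaction counts. There are $s$ independent uniform $k$-subsets of $n$ vertices, each of unit weight. For every pair of vertices, the number of cliques containing it is observed with error at most $\epsilon$. We assume that $k=n^{o(1)}$ and $\rho:=k/((1+\epsilon)^2\ln n)\to\infty$, and we prove an all-or-nothing transition at
$$s^*=\frac{n^2\ln\rho}{4k\ln n}.$$
If $s/s^*\to\kappa\in(0,1)$, an exhaustive search recovers all but a vanishing fraction of the memberships, even under adversarial noise. If $s/s^*\to\kappa\in(1,\infty)$ and the noise is uniform on the integers of $[-\epsilon,\epsilon]$, every estimator recovers only a vanishing fraction. Both statements include the noiseless case. The main tool is an anti-concentration inequality for the intersection of two independent sparse random sets, with arbitrary dependence inside each set.

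## 1 Introduction

We study the identification of cliques from low order interactions, a problem formulated by Jiang, Yao, Liu and Guibas [1]. Two examples illustrate the regime of interest.

**Motivating example 1 (Co-appearance counts).** A population takes part in many group events, and we record how often each pair of people meets. Eventually every pair has met. The network is then complete, and only its weights say anything about the groups.

**Motivating example 2 (Aggregated lists).** Each user chooses $k$ favourite items. A service publishes, for each pair of items, a rounded count of the users who chose both. We ask how many individual lists these counts can determine.

In [1] the observations are expanded in the Radon basis and the cliques are recovered by basis pursuit, under an irrepresentable condition. For pairwise data, the overlap criterion given there for that condition asks for disjoint cliques. Random cliques satisfy it only when $s=O(\sqrt n/k)$. This leaves open how many overlapping cliques the data can identify, and what bounded noise costs.

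For fixed $k$, Bresler, Guo and Polyanskiy [2] studied reconstruction from the unweighted graph. Bresler, Guo, Polyanskiy and Yao [3] located the threshold for noiseless weighted data at $s=n^{2k/(k+1)+o(1)}$, and Morgan and Guo [4] considered mixed sizes. In these regimes most pairs lie in no clique. Random intersection graphs and noisy projections are listed as open directions in [3]. Göbel, Ruff and Schiller [5] give efficient algorithms for cliques of polynomial size in unweighted random intersection graphs. For the related problem of factoring a dense matrix of extensive rank, a first-order transition has been predicted by nonrigorous methods [6].

We find the threshold, including its constant, for weighted pairwise data with $(1+\epsilon)^2\ln n\ll k=n^{o(1)}$. At this threshold a typical pair lies in an unbounded number of cliques. Identification remains possible until the entropy of the cliques equals the sum of the information contents of the individual counts. To our knowledge, no sharp identification threshold was known in this regime.

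All-or-nothing results for Gaussian models [7] exploit randomness in the measurements or in the noise. Here the matrix is fixed, the noise may be absent or adversarial, and the counts are strongly dependent. Our proof uses four known ideas:

- revealing random coordinates to remove correlations, known as pinning [8];
- hiding a set inside a larger random set, as in proofs of the spread lemma [9];
- the entropy chain rule in random order [10];
- for the converse, an area-theorem argument from coding theory [11].

Section 2 formulates the problem. Section 3 states the identification theorem, and Section 4 states the matching converse. Section 5 gives examples. The proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Cliques and Observations

Let $V=\{1,\dots,n\}$. A *family* is a sequence $\mathcal T=(\tau_1,\dots,\tau_s)$ of $k$-subsets of $V$. Its pairwise counts are
$$(A\mathcal T)_{ij}=\#\{a: i,j\in\tau_a\},\qquad i<j.$$
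Thus $A$ is the unnormalized Radon matrix $\tilde R^{2,k}$ of [1], applied to the multiplicity vector of $\mathcal T$. We observe
$$b=A\mathcal T+z,\qquad \|z\|_\infty\le\epsilon .$$
A *random family* has independent uniform members. An estimate $\hat{\mathcal T}$, also a family of $s$ sets, is scored by its overlap
$$\operatorname{ov}(\mathcal T,\hat{\mathcal T})=\frac1{sk}\sum_{a=1}^s\max_{a'}|\tau_a\cap\hat\tau_{a'}|.$$

Throughout, $n\to\infty$, and $k$, $s$ and $\epsilon\ge0$ depend on $n$. We assume
$$k=n^{o(1)},\qquad \rho=\frac{k}{(1+\epsilon)^2\ln n}\to\infty,\qquad \frac{s}{s^*}\to\kappa\in(0,\infty),\quad\text{where } s^*=\frac{n^2\ln\rho}{4k\ln n}.\tag{1}$$
Put $p=k/n$, $w=sp$ and $\lambda=sp^2$. On average a vertex lies in $w$ cliques and a pair in about $\lambda$.

### 2.2 Reconstruction Algorithm

Call a family *regular* if the following conditions hold.

- **(R1)** Any two members share at most four vertices.
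- **(R2)** Every vertex lies in at most $w+w^{2/3}$ members, and every pair of vertices in at most $k$ members.
- **(R3)** For every vertex $i$, every $Q\subseteq\{a:i\in\tau_a\}$ and every $U\subseteq V\setminus\{i\}$,
$$\sum_{a\in Q}|\tau_a\cap U|\le p|Q||U|+\lambda^{2/3}n.$$

**Lemma 1.** *Under (1), a random family is regular with probability $1-o(1)$.*

The decoder knows $s$, $k$ and $\epsilon$, and solves
$$\mathcal P_\epsilon:\qquad\text{find a regular family }\hat{\mathcal T}\text{ with }\|A\hat{\mathcal T}-b\|_\infty\le\epsilon .$$
It returns an arbitrary family if there is no solution. This is an exhaustive search, and we make no claim of efficiency.

### 2.3 Failure of Universal and Exact Recovery

Some assumption on the cliques is necessary. Suppose $3\mid k$, and take three pairs of disjoint blocks of size $k/3$. Choosing one block from each pair gives eight cliques. The four choices of even parity have the same pairwise counts as the four of odd parity.

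Exact recovery is also impossible in general when $\epsilon\ge1$, since replacing one clique changes every count by at most one. We therefore aim at overlap $1-o(1)$.

## 3 Stable Identification below the Threshold

**Theorem 1.** *Assume (1) with $0<\kappa<1$, and let $\mathcal T$ be a random family. For every fixed $\eta>0$, with probability $1-o(1)$, every regular family $\mathcal T'$ with $\|A\mathcal T'-A\mathcal T\|_\infty\le2\epsilon$ satisfies $\operatorname{ov}(\mathcal T,\mathcal T')\ge1-\eta$.*

Lemma 1 and the triangle inequality give the following.

**Corollary 1.** *Under the assumptions of Theorem 1, with probability $1-o(1)$ the following holds for all $z$ with $\|z\|_\infty\le\epsilon$: the problem $\mathcal P_\epsilon$ is feasible, and each of its solutions has overlap at least $1-\eta$ with $\mathcal T$.*

By (R1), one estimated clique cannot nearly coincide with two true cliques. Overlap near one thus gives a one-to-one matching of almost all cliques.

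The proof describes $\mathcal T$ and its worst competitor $\mathcal T'$ together, one vertex at a time. Let $L=\ln(n/k)$ and $h=\ln(\sqrt\lambda/(1+\epsilon))$. The memberships of one vertex in the two families cost at most about $2wL\approx\kappa nh$ nats. Each earlier vertex imposes one approximate equality of counts.

Suppose each equality saves $h$ nats for as long as any uncertainty remains. The total cost is then about
$$\sum_i(\kappa nh-ih)_+\approx\kappa\, skL .$$
This is impossible for $\kappa<1$, because $\mathcal T$ alone has entropy about $skL$.

The saving must fail when $\mathcal T'=\mathcal T$, and we show that it can fail only through large overlaps between the two families. The difficulty is that we know almost nothing about the conditional law of a vertex's memberships. Lemma A-1 therefore treats arbitrary laws with small marginals.

## 4 Impossibility above the Threshold

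By *uniform noise* we mean that the entries of $z$ are independent of each other and of $\mathcal T$, and uniform on $\mathbb Z\cap[-\epsilon,\epsilon]$. For $\epsilon<1$ this means no noise.

**Theorem 2.** *Assume (1) with $\kappa>1$. For a random family and uniform noise, every estimator $\hat{\mathcal T}(b)$ satisfies $\mathbb E\operatorname{ov}(\mathcal T,\hat{\mathcal T})\to0$.*

**Corollary 2.** *Assume (1). For a random family and uniform noise,*
$$I(\mathcal T;b)=(1+o(1))\min\Big\{s\ln\binom nk,\ \binom n2\ln\frac{\sqrt\lambda}{1+\epsilon}\Big\}.$$

## 5 Application Examples

### 5.1 A complete network

Let $k\sim\ln^2n$ and $\epsilon=0$. Then $s^*\sim n^2\ln\ln n/(4\ln^3n)$. For $s\sim\kappa s^*$ we have $\lambda\sim(\kappa/4)\ln n\,\ln\ln n$, so with high probability every pair of vertices is joined. When $0<\kappa<1$, the weights still determine almost all memberships.

### 5.2 The cost of noise

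Let $k\sim(\ln n)^c$ and $\epsilon=(\ln n)^d$, with $d\ge0$ and $c>2d+1$. The threshold is asymptotically $(c-1-2d)/(c-1)$ times its noiseless value. Errors far larger than the contribution of one clique can therefore cost only a constant factor.

### 5.3 Comparison with compressed sensing

For $m$ Gaussian measurements of a very sparse vector in $\mathbb R^N$, the Donoho–Tanner benchmark for $\ell_1$ recovery is $m/(2\ln(N/m))$ nonzero entries [12]. With $m=\binom n2$ and $N=\binom nk$, this expression is asymptotic to $s^*/\ln\rho$. For approximate identification with unit weights, the Radon measurements exceed it by an unbounded factor.

## 6 Conclusion

For random unit-weight cliques with $(1+\epsilon)^2\ln n\ll k=n^{o(1)}$, pairwise counts pass from identifying almost everything to identifying almost nothing at $s^*$. The proof does not cover polynomial clique sizes, $k=O(\ln n)$, or interactions of order three and higher. Exact recovery without noise and efficient recovery near $s^*$ are also left open.

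## A. Appendix

### A.1 Notations

Logarithms are natural. We write $H$ for entropy, $H_2$ for binary entropy and $I$ for mutual information. Assumption (1) gives$$L\sim\ln n,\quad \lambda\to\infty,\quad \lambda=o(k),\quad \frac n{\ln n}\ll w\ll n,\quad h\sim\tfrac12\ln\rho=o(L),\quad 2wL\sim\kappa nh.\tag{2}$$
Also $nw=sk$ and $\lambda n=kw$.

For a set $u$, let $u_a$ be the indicator of $a\in u$, and let $u_C$ be the indicator vector restricted to $C$. In conditional probabilities, entropies and informations involving $u_C$, the index set $C$ is held fixed. A set *of density $y$* contains each index independently with probability $y$.

We use three standard facts.

- **(F1)** The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [13].
- **(F2)** A signed sum of independent Bernoulli variables, with total variance $\sigma^2$, has all atoms of size $O(1/\sigma)$. Indeed, its characteristic function has modulus at most $e^{-\sigma^2(1-\cos\vartheta)}$.
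- **(F3)** If $\mathbb Q(\mathcal E)\le n^{-c}$, then $\mathbb P(\mathcal E)\le(D(\mathbb P\|\mathbb Q)+\ln2)/(c\ln n)$.

### A.2 Proof of Lemma 1

Condition (R1) fails with probability at most $s^2\binom k5p^5=o(1)$. Condition (R2) follows from Chernoff bounds, since $w\gg\ln n$, $\lambda=o(k)$ and $k\gg\ln n$.

For (R3), condition on which members contain $i$, and assume there are at most $2w$ of them. For fixed $Q$ and $U$, the sum consists of independent hypergeometric variables and has mean at most $p|Q||U|\le2\lambda n$. By (F1) and Bernstein's bound, it exceeds the stated value with probability at most $e^{-\lambda^{1/3}n/5}$. A union bound over at most $n2^{2w+n}$ choices finishes the proof. ∎

### A.3 Intersections of Two Independent Sets

Let $\Omega=\{1,\dots,2s\}$. Set $\chi_a=1$ for $a\le s$ and $\chi_a=-1$ otherwise, and define
$$S(u,v)=\sum_{a\in u\cap v}\chi_a .$$
Fix $\alpha,\theta\in(0,1/10)$ and a positive integer $J$. Put $\delta=p^{\alpha/2}$ and $M=k^4$.

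We introduce the following *auxiliary variables*, in three independent groups.

1. Take $t$ uniform on $[0,\alpha]$, and give each $a\in\Omega$ an independent uniform label in $[0,1]$. Let $E$ be the set of indices with label at most $t$. Divide $(t,1-\theta]$ into $M$ equal intervals, and let the *blocks* $B_1,\dots,B_M$ be the corresponding sets of indices. The last block $B_{M+1}$ corresponds to $(1-\theta,1]$. Write $B_{\le m}=B_1\cup\dots\cup B_m$.
2. Take $r$ uniform on $[0,1]$ and a set $P$ of density $r$.
3. Take a set $\Xi$ of density $\delta$.

Put $\Pi=E\cup P$. Let $u$ and $v$ be random subsets of $\Omega$, independent of each other and of the auxiliary variables. Set $R=v\cup\Xi$, and define
$$q_a=\mathbb P(a\in u\mid u_{\Pi\setminus a}),\qquad \pi_a(m)=\mathbb P(a\in v\mid R_{B_{\le m}\setminus a}),\quad 0\le m\le M+1 .$$
The set $\Xi$ is not conditioned on in $\pi_a(m)$. Block $B_m$ is *critical for $a$* if $\pi_a(m)>\delta^{-1/2}\pi_a(m-1)$.

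An index $a\in u\cap v$ is *clean* if:

- **(C1)** $a\in B_{M+1}\setminus\Pi$, $q_a\le p^{2\alpha}$ and $\pi_a(M+1)\le p^{2\alpha}$;
- **(C2)** at most $J$ blocks are critical for $a$, and $B_{M+1}$ is not one of them;
- **(C3)** no block among $B_1,\dots,B_M$ that is critical for $a$ meets $u\cap v$.

**Lemma A-1.** *Assume (1) and fix $\beta>0$. Suppose that $\mathbb P(a\in u)$ and $\mathbb P(a\in v)$ are at most $p/\alpha$ for all $a$. For large $n$ there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\le n^{-c}$ such that*
$$\mathbb P\big(|S(u,v)|\le2\epsilon,\ \text{at least }\beta\lambda\text{ indices are clean},\ \mathcal E^c\ \big|\ v,\ \text{auxiliary variables},\ u_\Pi\big)\le Ce^{-h}.$$
*The constants $c,C>0$ depend only on $\alpha,\beta,\theta,J$.*

*Proof.* We have $H(u_a)=O(pL)$ and $\mathbb E|v|=O(w)$. Each of $\lambda$, $L$ and $M$ is $n^{o(1)}$.

**Step 1. A few extra random coordinates carry little information.** Fix an index $a$ and a set $C$. Let $\Xi'$ have density $\delta$ and be independent of $(r,P)$. Then
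$$\mathbb E\, I(u_a;u_{\Xi'\setminus a}\mid u_{(C\cup P)\setminus a})\le\delta H(u_a).\tag{3}$$
To see this, let $f(r)$ be the mean of $H(u_a\mid u_{(C\cup P)\setminus a})$ given $r$. This function is nonincreasing, and $P\cup\Xi'$ has density at most $r+\delta$. The left side of (3) is therefore at most
$$\int_0^1[f(r)-f(\min\{1,r+\delta\})]\,dr\le\delta f(0).$$
The same bound holds with any subset of $\Xi'$ in place of $\Xi'$.

**Step 2. Noncritical blocks carry little information.** Define
$$C_m=\Pi\cup(R\cap B_{\le m}),\qquad D_m=C_{m-1}\cup(v\cap B_m).$$
Thus $C_0=\Pi$, $C_{m-1}\subseteq D_m\subseteq C_m$, and $v\subseteq C_{M+1}$.

Fix $1\le m\le M+1$. All sums in this step are restricted to $a\in B_{M+1}\setminus\Pi$, so that $a\notin C_{m-1}$. Write
$$\Delta_a(m)=I(u_a;u_{C_m\setminus a}\mid u_{C_{m-1}})=\Delta'_a+\Delta''_a,$$
where
$$\Delta'_a=I(u_a;u_{D_m\setminus a}\mid u_{C_{m-1}}),\qquad \Delta''_a=I(u_a;u_{C_m\setminus a}\mid u_{D_m\setminus a}).$$
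Put $W_a=\pi_a(m-1)\mathbf 1\{\pi_a(m-1)\le p^\alpha\}$, so $\mathbb EW_a\le p/\alpha$.

Condition on $v$, $t$, the labels and $\Xi\cap B_{\le m-1}$. This fixes $W_a$ and leaves $(r,P)$ and $\Xi\cap B_m$ with their original laws. Hence (3) gives
$$\mathbb E\sum_{a\in v}\Delta''_a=O(\delta\lambda L),\qquad \mathbb E\sum_aW_a\Delta''_a=O(\delta\lambda L).\tag{4}$$

Next, form a set $Q\subseteq B_{M+1}\setminus(\Pi\cup v)$ by including each $a$ independently with probability $W_a/\delta\le\delta$. Subadditivity and the chain rule give
$$\sum_{a\in Q}H(u_a\mid u_{D_m})\ge H(u_Q\mid u_{C_{m-1}})-H(u_{v\cap B_m})\ge\sum_{a\in Q}H(u_a\mid u_{C_{m-1}\cup Q\setminus a})-H(u_{v\cap B_m}).$$
Equivalently,
$$\sum_{a\in Q}\Delta'_a\le H(u_{v\cap B_m})+\sum_{a\in Q}I(u_a;u_{Q\setminus a}\mid u_{C_{m-1}}).$$
The set $Q\setminus a$ can be coupled to lie in a fresh set of density $\delta$, independent of the event $a\in Q$. Also $\mathbb EH(u_{v\cap B_m})=O(\lambda L)$. Taking expectations, multiplying by $\delta$ and using (3), we obtain
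$$\mathbb E\sum_{a\notin v}W_a\Delta'_a=O(\delta\lambda L).\tag{5}$$

Let $G_m$ consist of those $a\in(v\cap B_{M+1})\setminus\Pi$ for which $\pi_a(m-1)\le p^\alpha$ and $B_m$ is not critical. These last two conditions, and $\Delta_a(m)$ itself, are functions of $t$, the labels, $P$ and $R_{B_{\le m}\setminus a}$. Given these variables, $a\in v$ has probability $\pi_a(m)$.

Under the two conditions, $\pi_a(m)\le\delta^{-1/2}W_a\le1/2$. The odds of $a\in v$ against $a\notin v$ are then at most $2\delta^{-1/2}W_a$. By (4) and (5),
$$\mathbb E\sum_{a\in G_m}\Delta_a(m)\le2\delta^{-1/2}\,\mathbb E\sum_{a\notin v}W_a\Delta_a(m)=O(\sqrt\delta\,\lambda L).\tag{6}$$

**Step 3. Clean indices remain unpredictable.** Suppose that additional observations change the conditional probability of $a\in u$ from $q$ to $q'$. The relative entropy between these Bernoulli laws is at least $q'(\ln(q'/q)-1+q/q')$. When $q'>e^{1/M}q$, this is at least $q'/(3M^2)$. So the event $\{a\in u,\ q'>e^{1/M}q\}$ has probability at most $3M^2$ times the information that the observations give about $u_a$.

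We place four events in $\mathcal E$.

1. For some $m\le M$ and $a\in u\cap G_m$, passing from $u_{C_{m-1}}$ to $u_{C_m}$ raises the conditional probability of $a\in u$ by a factor above $e^{1/M}$.
2. The same happens for some $m\le M$ and $a\in(u\cap v\cap B_{M+1})\setminus\Pi$ in passing from $u_{D_m}$ to $u_{C_m}$.
3. For some $m\le M$, the event $u\cap v\cap B_m=\emptyset$ occurs although its probability given $v$, the auxiliary variables and $u_{C_{m-1}}$ is below $p^{\alpha/J}$.
4. Some $a\in u\cap v$ has $\pi_a(M+1)\le p^{2\alpha}$ but $\pi_a(m)>p^\alpha$ for some $m\le M$.

By (6) and (4), the first two events have probability $O(M^3\sqrt\delta\,\lambda L)$. The third has probability at most $Mp^{\alpha/J}$. For the fourth, Markov's inequality gives
$$\mathbb P\big(a\in v,\ \pi_a(M+1)\le p^{2\alpha},\ \pi_a(m)>p^\alpha\big)\le p^{2\alpha}\,\mathbb P(\pi_a(m)>p^\alpha)\le p^\alpha\,\mathbb P(a\in v).$$
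Since $u$ is independent, the fourth event has probability $O(Mp^\alpha\lambda)$.

Set $G=G_{M+1}$ and $\hat q_a=\mathbb P(a\in u\mid u_{C_M})$. Outside these events every clean $a$ belongs to $G$. Follow its conditional probability through the blocks $B_1,\dots,B_M$. A noncritical block multiplies it by at most $e^{1/M}$. In a critical block, (C3) says that $u\cap v\cap B_m=\emptyset$, so the factor is at most $p^{-\alpha/J}e^{1/M}$. Therefore
$$\hat q_a\le e\,p^{-\alpha}q_a\le1/2\qquad\text{for every clean }a.\tag{7}$$

**Step 4. Comparison with independent bits.** Fix $v$ and the auxiliary variables. Compare the law of $u_{C_{M+1}}$ with a second law. Under the second law, $u_{C_{M+1}\setminus G}$ is unchanged, and given it, the bits $u_a$ with $a\in G$ are independent with means $\hat q_a$. The relative entropy of the first law from the second is
$$\sum_{a\in G}H(u_a\mid u_{C_M})-H(u_G\mid u_{C_{M+1}\setminus G})\le\sum_{a\in G}\Delta_a(M+1).$$
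The two laws agree on $u_\Pi$. Add to $\mathcal E$ the event that their conditional relative entropy given $u_\Pi$ exceeds $\delta^{1/4}$. By (6), this event has probability $O(\delta^{1/4}\lambda L)$. Outside it, Pinsker's inequality bounds the conditional total variation distance by $\delta^{1/8}=o(e^{-h})$. Altogether $\mathbb P(\mathcal E)\le n^{-c}$.

Let $G'=\{a\in G:\hat q_a\le1/2\}$. By (7), it remains to bound, under the second law, the probability that $|S(u,v)|\le2\epsilon$ and $|u\cap G'|\ge\beta\lambda$. Condition on $u_{C_{M+1}\setminus G}$.

- If $\sum_{G'}\hat q_a<\beta\lambda/2$, Chebyshev's inequality gives $O(1/\lambda)$.
- Otherwise $S(u,v)$ is a constant plus a signed sum of independent bits, with variance at least $\beta\lambda/4$. Then (F2) gives $O((1+\epsilon)/\sqrt\lambda)$.

Both bounds are $O(e^{-h})$. ∎

### A.4 Proof of Theorem 1

By Lemma 1 we may take $\mathcal T$ uniform among regular families. Consider the regular families $\mathcal T'$ with $\|A\mathcal T'-A\mathcal T\|_\infty\le2\epsilon$, and choose $\mathcal T'$ uniformly among those minimizing $\operatorname{ov}(\mathcal T,\mathcal T')$. It suffices to show that $\mathbb E\operatorname{ov}(\mathcal T,\mathcal T')\to1$.

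Write $\mathcal T'=(\tau_{s+1},\dots,\tau_{2s})$. Define the *rows* $u^i=\{a\in\Omega:i\in\tau_a\}$, and put $u^{<j}=(u^1,\dots,u^{j-1})$. The rows are exchangeable, and $|S(u^i,u^j)|\le2\epsilon$ for $i\ne j$. Each index belongs to exactly $k$ rows. Hence $\mathbb P(a\in u^i)=p$, and
$$\mathbb P(a\in u^i\mid u^{<j})\le p/\alpha\qquad\text{for }j\le i\le(1-\alpha)n.\tag{8}$$

Fix a small $\alpha$ and put $\gamma=\alpha^{1/3}$. Choose $\theta$ and integers $J,\Lambda$ such that
$$\zeta:=\frac5{\alpha J}+\frac{5\theta}{\alpha^2}+\frac7{\alpha\Lambda}\le\frac{\alpha^2}8 .$$
These parameters stay fixed as $n\to\infty$.

Call distinct indices $a,a'$ *partners* if $|\tau_a\cap\tau_{a'}|\ge k/\Lambda$. For large $n$, (R1) shows that partners belong to different families. By inclusion–exclusion, it also shows that each index has at most $\Lambda$ partners. Let $\mathcal H$ be the graph of partners.

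Take the auxiliary variables of Section A.3, independent of the rows, with an independent copy $\Xi^i$ of $\Xi$ for each row. For $j\le i$ put
$$q^{ij}_a=\mathbb P\big(a\in u^i\mid u^{<j},\,u^i_{\Pi\setminus a}\big),\qquad \pi^{ij}_a=\mathbb P\big(a\in u^i\mid u^{<j},\,(u^i\cup\Xi^i)_{\Omega\setminus(E\cup\{a\})}\big).$$
We use the following terms.

- The pair $(i,a)$ is *free* if $\max_{j\le i}q_a^{ij}\le p^{2\alpha}$, and *hidden* if $\max_{j\le i}\pi_a^{ij}\le p^{2\alpha}$.
- It is an *incidence* if $a\in u^i$. An incidence is *matched* if $u^i$ contains a partner of $a$.
- For $a\in u^i\cap u^j$, the triple $(i,j,a)$ is *uncovered* if $u^i\cap u^j$ contains no partner of $a$.
- For an incidence $(i,a)$, let $T_{ia}$ count the $j<i$ such that $a\in u^j$, $(j,a)$ is hidden, and $(i,j,a)$ is uncovered.

None of these depends on the label of $a$ or on whether $a\in P$. Hiddenness and $T_{ia}$ do not depend on $(r,P)$ at all.

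#### A.4.1 The information in one equality

Let $j<i\le(1-\alpha)n$. Call $a\in(u^i\cap u^j)\setminus\Pi$ *useful* if $(i,a)$ is free, $(j,a)$ is hidden and $(i,j,a)$ is uncovered. Call the pair $(i,j)$ *informative* if at least $\alpha\lambda$ indices are useful. Define
$$\iota_{ij}=\ln\frac{\mathbb P(u^i\mid u^{<j},u^j,u^i_\Pi)}{\mathbb P(u^i\mid u^{<j},u^i_\Pi)},$$
where both probabilities are evaluated at the realized row.

**Lemma A-2.** *The expected number of informative pairs with $\iota_{ij}\le(1-\alpha)h$ is at most $(\alpha+o(1))n^2$.*

*Proof.* Given $u^{<j}$, apply the definitions of Section A.3 to the conditional laws of $u=u^i$ and $v=u^j$, with $\Xi=\Xi^j$. Then $q_a=q_a^{ij}$ and $\pi_a(M+1)=\pi_a^{jj}$. We first work under the true joint law, and show that most informative pairs have many clean indices.

Usefulness depends on the labels only through $E$. So, except with probability $o(1)$, an informative pair has at least $\alpha\theta\lambda/2$ useful indices in $B_{M+1}$. They all satisfy (C1).

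Fix $j$ and $a$, and let $\mathbb E_a$ denote expectation given $a\in u^j$. The ratios $\varrho_m=\pi_a(m)/\pi_a(m-1)$ satisfy $\mathbb E_a[1/\varrho_m]\le1$. Since $\ln y-1+1/y\ge0$ for all $y>0$,
$$\mathbb E_a\ln\varrho_m\ge(\alpha L/4-1)\,\mathbb P_a(B_m\text{ is critical}).\tag{9}$$
By Jensen's inequality,
$$\sum_m\mathbb E_a\ln\varrho_m\le\mathbb E_a\ln(1/\pi_a(0))\le L .$$
Thus the expected number of critical blocks is at most $5/\alpha$, and it exceeds $J$ with probability at most $5/(\alpha J)$.

For the last block, let $\varphi(y)$ be the $\mathbb E_a$-mean of $\ln\mathbb P(a\in u^j\mid u^{<j},(u^j\cup\Xi^j)_{C\setminus a})$, where $C$ has density $y$. This function is nondecreasing and takes values in $[-L,0]$. Hence
$$\mathbb E_a\ln\varrho_{M+1}=\frac1\alpha\int_0^\alpha[\varphi(1-t)-\varphi(1-t-\theta)]\,dt\le\frac{\theta L}\alpha .$$
By (9), the last block is critical with probability at most $5\theta/\alpha^2$.

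For (C3), condition on all the rows, with $a\in u^j$. Let $K$ be the conditional mean number of critical blocks, so $\mathbb E_aK\le5/\alpha$. For $a'\in u^j\setminus a$, let $\sigma(a')$ be the conditional probability that $a'$ lies in a critical block among $B_1,\dots,B_M$.

Among any $k^2$ indices, the expected number of pairs sharing one of these blocks is at most $k^4/M=1$. So any $k^2$ values of $\sigma$ sum to at most $K+1$. In particular, all values other than the $k^2$ largest are at most $(K+1)/k^2$.

A nonpartner $a'$ occurs together with $a$ in fewer than $k/\Lambda$ rows, and $|u^i\cap u^j|\le2k$ by (R2). Therefore
$$\sum_{i\ne j:\ a\in u^i}\ \ \sum_{\substack{a'\in(u^i\cap u^j)\setminus a\\ a'\text{ not a partner of }a}}\sigma(a')\le(K+1)(k/\Lambda+2).$$

All these events are independent of whether $a\in B_{M+1}$, which has probability $\theta$. Also, $a$ lies in $k$ rows. Summed over $i>j$, the expected number of useful indices in $B_{M+1}$ that are not clean is thus at most
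$$2sp\cdot\theta k\zeta=2\theta\lambda n\zeta .$$
By Markov's inequality, the expected number of $i$ with at least $\alpha\theta\lambda/4$ such indices is at most $8\zeta n/\alpha\le\alpha n$. So, apart from $(\alpha+o(1))n^2$ pairs in expectation, every informative pair has at least $\beta\lambda$ clean indices, where $\beta=\alpha\theta/4$.

Now let $\mathbb Q_{ij}$ be the law under which $u^i$ and $u^j$ are conditionally independent given $u^{<j}$, with their true conditional marginals. By (8), Lemma A-1 supplies an event $\mathcal E_{ij}$ with $\mathbb Q_{ij}(\mathcal E_{ij})\le n^{-c}$. The relative entropy of the true law from $\mathbb Q_{ij}$ is $I(u^i;u^j\mid u^{<j})$, and
$$\sum_{j<i}I(u^i;u^j\mid u^{<j})\le H(u^i)\le2sH_2(p)=O(nh).$$
By (F3) and $h=o(\ln n)$, we get $\sum_{j<i}\mathbb P(\mathcal E_{ij})=o(n)$.

Finally, condition on $u^{<j}$, $u^j$, the auxiliary variables and $u^i_\Pi$. The true conditional law of $u^i$ has density $e^{\iota_{ij}}$ with respect to its conditional law under $\mathbb Q_{ij}$. The inequality $|S(u^i,u^j)|\le2\epsilon$ always holds under the true law. Lemma A-1 therefore gives
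$$\mathbb P\big(\text{at least }\beta\lambda\text{ indices are clean},\ \mathcal E_{ij}^c,\ \iota_{ij}\le(1-\alpha)h\big)\le e^{(1-\alpha)h}\,Ce^{-h}=o(1).\qquad∎$$

#### A.4.2 The information in one row

**Lemma A-3.** *For large $n$, the expected number of free incidences with $i\le(1-\alpha)n$ and $T_{ia}/k>(1-r)\kappa+\gamma$ is at most $18\gamma sk$.*

*Proof.* Telescoping gives
$$\sum_{j<i}\iota_{ij}\le-\ln\mathbb P(u^i\mid u^i_\Pi).$$
By (R2), with probability $1-o(1)$ we have $|u^i\setminus\Pi|\le2w(1-r)+4w^{2/3}$. There are at most $\exp((1-r+o(1))2wL)$ subsets of $\Omega$ of at most this size. Outcomes in this range whose conditional probability is below $e^{-w}$ divided by that number have total probability at most $e^{-w}$. So by (2), with probability $1-o(1)$,
$$\sum_{j<i}\iota_{ij}\le((1-r)\kappa+o(1))\,nh .$$

Since $\mathbb Ee^{-\iota_{ij}}\le1$, the negative part of $\iota_{ij}$ has mean at most $1=o(h)$. Let $g_i$ be the number of informative pairs $(i,j)$. Lemma A-2 now yields
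$$\sum_{i\le(1-\alpha)n}\mathbb E\,(g_i/n-(1-r)\kappa)_+\le(2\alpha+o(1))n.\tag{10}$$

Let $Q$ consist of the $a\in u^i\setminus\Pi$ for which $(i,a)$ is free and $T_{ia}/k>(1-r)\kappa$. If $a\in Q$ and $j$ is counted by $T_{ia}$, then $a$ is useful for $(i,j)$.

We bound the contribution of informative $j$ by (R3), applied to both families. Each other $j$ contributes less than $\alpha\lambda$. Hence
$$\sum_{a\in Q}T_{ia}\le p|Q|g_i+2\lambda^{2/3}n+\alpha\lambda n.$$
Divide by $k$ and use $|Q|\le3w$ to obtain
$$\sum_{a\in Q}\big(T_{ia}/k-(1-r)\kappa\big)\le3w\,(g_i/n-(1-r)\kappa)_++(\alpha+o(1))w .$$
By (10), the sum over $i$ has mean at most $8\alpha sk$. Thus the incidences in the lemma that also satisfy $a\notin\Pi$ number at most $8\gamma^2sk$ in expectation.

Given $t$ and $r$, the event $a\notin\Pi$ is independent of the conditions in the lemma. It has probability $(1-t)(1-r)$, which is at least $\gamma/2$ when $r\le1-\gamma$. This range contributes at most $16\gamma sk$. The range $r>1-\gamma$ contributes at most $2\gamma sk$. ∎

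#### A.4.3 The entropy of the two families

Call $(i,a)$ *cheap* if it is not free, or is not hidden, or $u^i\cap P$ contains a partner of $a$. Otherwise call it *expensive*.

**Lemma A-4.** *For large $n$, the expected number of expensive incidences with $i\le(1-\alpha)n$ is at least $(1-10\alpha)sk$.*

*Proof.* We have $H(\mathcal T)\ge skL-1$ and $H(\mathcal H)\le s\Lambda\ln(s+1)=o(skL)$. Hence
$$(1-o(1))skL\le\sum_iH(u^i\mid u^{<i},\mathcal H).\tag{11}$$
The last $\alpha n$ rows contribute at most $(2\alpha+o(1))skL$.

For each other row, first reveal $u^i_E$, at an entropy cost of at most $(2\alpha+o(1))wL$. Then reveal $u^i\cup\Xi^i$. The information this gives about $u^i$ is at most
$$2s\,[H_2(\delta+p)-(1-p)H_2(\delta)]\le2w(\ln(1/\delta)+1)=(\alpha+o(1))wL .$$

Apply the chain rule to the remaining entropy, ordering the indices by independent uniform marks. The set of indices preceding a given $a$ then has the law of $P\setminus a$. Dropping some conditioning, the remaining entropy is at most $\sum_aH(u^i_a\mid\mathcal F_{ia})$. Here $\mathcal F_{ia}$ is generated by
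$$u^{<i},\quad \mathcal H,\quad t,\ r,\ E,\ P,\quad u^i_{\Pi\setminus a},\quad (u^i\cup\Xi^i)_{\Omega\setminus a}.$$

Cheapness of $(i,a)$ is $\mathcal F_{ia}$-measurable. Both $q_a^{ij}$ and $\pi_a^{ij}$ are martingales in $j$ with mean $p$. Doob's inequality and the degree bound for $\mathcal H$ give
$$\sum_a\mathbb P((i,a)\text{ is cheap})\le4wp^{-2\alpha}+2\Lambda w .$$
Predict $u^i_a=1$ with probability $p^{2\alpha}$ if $(i,a)$ is cheap, and with probability $p$ otherwise. The expected sum of the predicted probabilities is $O(w)$. Conditional entropy is at most the expected logarithmic loss, so
$$\sum_aH(u^i_a\mid\mathcal F_{ia})\le L\,\mathbb E\#\{a\in u^i:(i,a)\text{ is expensive}\}+4\alpha wL+O(w).$$
Substitute these bounds into (11) and use $nw=sk$. ∎

#### A.4.4 The contribution of one clique

For an incidence $(i,a)$, define
$$c_{ia}=\begin{cases}\big(1-T_{ia}/(\kappa k)\big)_+&\text{if it is hidden and unmatched},\\[2pt] \tfrac12\big(1-(T_{ia}/k)^2\big)&\text{if it is hidden and matched},\\[2pt] 0&\text{if it is not hidden}.\end{cases}$$
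By Lemma A-3, all but $18\gamma sk$ of the incidences counted in Lemma A-4, in expectation, satisfy
$$r\le1-\frac{T_{ia}}{\kappa k}+\frac\gamma\kappa .$$
A matched incidence is expensive only if a specified partner avoids $P$, which has probability $1-r$. Integrating over $r$ and using $\kappa<1$, we get
$$\mathbb E\sum_{a\in\Omega}\ \sum_{i\in\tau_a}c_{ia}\ge(1-C_\kappa\gamma)\,sk.\tag{12}$$
Here and below, $C_\kappa$ denotes a constant depending only on $\kappa$.

Let $\mu_a$ be the fraction of the $k$ incidences of $a$ that are both hidden and matched.

**Lemma A-5.** *Uniformly in $a$, with probability $1-o(1)$,*
$$\sum_{i\in\tau_a\text{ unmatched}}c_{ia}\le\Big(\frac\kappa2(1-\mu_a)+\gamma+o(1)\Big)k .$$

*Proof.* Condition on $t$, $E$ and the multiset of pairs $(u^i,\Xi^i)$. Their order is uniformly random. Matched status is now a fixed property of each row. Let $f$ be the fraction of rows containing $a$ that are unmatched. If $f<\gamma$ the claim is immediate, so assume $f\ge\gamma$.

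Let $i_1<\dots<i_k$ be the positions of the rows containing $a$. Let $\xi_l$ indicate that $(i_l,a)$ is hidden and matched. By exchangeability, $\pi_a^{ij}$ is the same function of $u^{<j}$ and of the relevant part of $u^i\cup\Xi^i$ for every $i\ge j$. So at each stage we can test every row not yet placed against the threshold $p^{2\alpha}$.

Let $y_l$ be the fraction of the remaining $k-l+1$ rows containing $a$ that are matched and pass all tests up to stage $i_l$. Given $i_l$ and everything placed before it, the next row is uniform among these $k-l+1$ rows. Thus $\xi_l$ has conditional mean $y_l$. A row that has failed a test cannot pass later, so
$$y_{l+1}\le y_l+\frac{y_l-\xi_l}{k-l}.$$

Apply Kolmogorov's maximal inequality to the two martingales with increments $\xi_l-y_l$ and $(y_l-\xi_l)/(k-l)$. With probability $1-o(1)$:

- all partial sums of $\xi_l-y_l$ are $o(k)$;
- $y_{l'}\le y_l+o(1)$ for all $l\le l'\le k-\sqrt k$.

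It follows that, uniformly in $l$,
$$\sum_{l'<l}\xi_{l'}\ge\mu_al-o(k).$$
Because the order is random, we may also assume that the number of unmatched rows among the first $l$ is $fl+o(k)$, uniformly in $l$.

Suppose $(i_l,a)$ is the $e$-th hidden unmatched incidence of $a$. Then $e\le fl+o(k)$. Since this incidence is unmatched, every earlier hidden incidence of $a$ counts toward $T_{i_la}$. Hence
$$T_{i_la}\ge e-1+\mu_al-o(k)\ge e\,\frac{f+\mu_a}f-o(k).$$
Summing over $e$ bounds the left side of the lemma by
$$\sum_{e\ge1}\Big(1-\frac{e(f+\mu_a)}{f\kappa k}\Big)_++o(k)\le\frac{\kappa k}2\cdot\frac f{f+\mu_a}+o(k).$$
Finally, $f+\mu_a\le1$ implies $f/(f+\mu_a)\le1-\mu_a$. ∎

#### A.4.5 Completion of the proof

Adding the matched incidences to Lemma A-5 gives
$$\mathbb E\sum_{i\in\tau_a}c_{ia}\le\frac k2-\frac{(1-\kappa)k}2\,\mathbb E(1-\mu_a)-\frac12\,\mathbb E{\sum_i}'(T_{ia}/k)^2+(\gamma+o(1))k,$$
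where $\sum'$ runs over the hidden matched incidences of $a$. Sum over the $2s$ indices and compare with (12). Since $\kappa<1$,
$$\mathbb E\sum_a(1-\mu_a)\le C_\kappa\gamma s,\qquad \mathbb E\sum_a{\sum_i}'(T_{ia}/k)^2\le C_\kappa\gamma sk .$$
The number of uncovered triples $(i,j,a)$ with $j<i$ and a given $a$ is at most $(1-\mu_a)k^2+\sum'_iT_{ia}$. By Cauchy–Schwarz, their expected total number is at most $C_\kappa\sqrt\gamma\,sk^2$.

Fix $a\le s$ and let $m_a=\max_{a'>s}|\tau_a\cap\tau_{a'}|$. By (R1) and inclusion–exclusion, the intersections of $\tau_a$ with its partners have total size at most $k+2\Lambda^2$. So these partners cover at most $m_a(k+2\Lambda^2)/2$ of the $\binom k2$ pairs in $\tau_a$. Summing over $a\le s$ gives
$$\mathbb E\operatorname{ov}(\mathcal T,\mathcal T')\ge1-C_\kappa\sqrt\gamma-o(1).$$
Since $\alpha$, and hence $\gamma$, was arbitrarily small, Theorem 1 follows. ∎

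### A.5 Proof of Theorem 2 and Corollary 2

Write $b_s$ for the data generated by $s$ random cliques and uniform noise. Put
$$F(s)=I(\mathcal T;b_s)=H(b_s)-H(z),\qquad d(s)=F(s)-F(s-1)=I(\tau_1;b_s).$$
Adding an independent clique degrades the observation of $\tau_1$. Hence $d(s)$ is nonincreasing.

Each entry of $b_s$ is an integer variable with variance at most $\lambda+\epsilon^2$. Its entropy is therefore at most $\frac12\ln(2\pi e(\lambda+\epsilon^2+\frac1{12}))$. Each noise entry has entropy at least $\ln((1+\epsilon)/2)$. Consequently
$$F(s)\le\binom n2(h+O(1))=(1+o(1))\,s^*kL.\tag{13}$$

Next we relate $d(s)$ to overlap. For a fixed $k$-set $\hat\tau$, (F1) gives
$$\mathbb E\,(n/k^2)^{|\tau_1\cap\hat\tau|}\le(1+1/k)^k\le e .$$
For a fixed family of $s$ sets, the same expectation with the largest intersection in the exponent is at most $es$. The variational formula for relative entropy then shows, for every estimator,
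$$d(s)\ge\ln(n/k^2)\ \mathbb E\max_{a'}|\tau_1\cap\hat\tau_{a'}|-\ln(es)=\big(\mathbb E\operatorname{ov}(\mathcal T,\hat{\mathcal T})-o(1)\big)kL.\tag{14}$$
The last step uses the symmetry among the true cliques.

Fix $0<\kappa_0<1$ and put $s_0=\lfloor\kappa_0s^*\rfloor$. Corollary 1 and (14) give $d(s_0)\ge(1-o(1))kL$. Therefore
$$F(s_0)\ge s_0\,d(s_0)\ge(\kappa_0-o(1))\,s^*kL.\tag{15}$$
If $\kappa>1$, then (13), (15) and monotonicity of $d$ imply
$$(s-s_0)\,d(s)\le F(s)-F(s_0)\le(1-\kappa_0+o(1))\,s^*kL .$$
By (14),
$$\limsup\mathbb E\operatorname{ov}(\mathcal T,\hat{\mathcal T})\le\frac{1-\kappa_0}{\kappa-\kappa_0}.$$
Letting $\kappa_0\to1$ proves Theorem 2.

For Corollary 2, the upper bounds are (13) and $F(s)\le s\ln\binom nk\sim skL$. The lower bound follows from (15) and monotonicity of $F$, on letting $\kappa_0$ increase to $\min\{\kappa,1\}$. ∎

## References

[1] X. Jiang, Y. Yao, H. Liu and L. Guibas. Compressive network analysis. arXiv:1104.4605. See also the earlier short version on clique identification by Radon basis pursuit.

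[2] G. Bresler, C. Guo and Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. COLT, 2024.

[3] G. Bresler, C. Guo, Y. Polyanskiy and A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.

[4] A. Morgan and C. Guo. Achievability of heterogeneous hypergraph recovery from its graph projection. arXiv:2603.01268.

[5] A. Göbel, J. Ruff and L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.

[6] J. Barbier, F. Camilli, J. Ko and K. Okajima. Phase diagram of extensive-rank symmetric matrix factorization beyond rotational invariance. *Physical Review X*, 2025.

[7] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT, 2019. J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. NeurIPS, 2020.

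[8] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[9] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021. E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[10] J. Radhakrishnan. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory A*, 1997.

[11] S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. Şaşoğlu and R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. *IEEE Transactions on Information Theory*, 2017.

[12] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society*, 2009.

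[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
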